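# Optimal combinatorial algorithms for frugal submodular coverage with value queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In frugal submodular coverage we choose a set of items so as to maximize a nonnegative monotone submodular function of the chosen items plus the total weight of the items left unused. We determine the approximability of this problem when the function is accessed through value queries. Multiplying the marginal values of each item by an independent uniform random number and then running the greedy algorithm gives an expected approximation ratio of $\rho=0.8263\ldots$ No algorithm with subexponentially many queries achieves a larger constant, even for equal weights.

More generally, we find the best possible guarantee, in closed form, in terms of the value, the used weight and the unused weight of a reference solution. It is attained by the better of our algorithm and the known double greedy algorithm. We also obtain the optimal value-query ratio for maximizing a monotone submodular function over sets containing any fixed rational fraction of the items. The algorithm gives ratio $\rho$ for donation center location with preference lists of length two and arbitrary capacities.

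## 1 Introduction

In the *frugal coverage* problem of Huang and Svitkina [15], one chooses some sets from a given collection and earns one unit for each element covered and one unit for each set left unused. They met the problem when locating donation centers of unit capacity, and showed that the greedy algorithm has ratio at least $e/(e+1)\approx0.731$. Caragiannis, Kaklamanis and Kyropoulou [7] found its exact ratio, $18/23$, and reached $75/86$ by adding packing and local search phases. Each of their bounds is tight for the algorithm in question, but does not limit other algorithms. The bounds also rely on marginal values being integer multiples of the reward for an unused set.

We ask for the best guarantee of *any* algorithm that, like the greedy algorithm, uses only the values of the objective and the property of diminishing returns. An instance of *frugal submodular coverage* has a set $N$ of $m$ items, weights $w_u>0$, and a monotone submodular function $f:2^N\to\mathbb R_{\ge0}$ given by a value oracle. The goal is to maximize the *benefit*
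$$g(S)=f(S)+w(N\setminus S).$$
Frugal coverage is the case in which $f$ counts covered elements and all weights are one.

This objective has a long history. Cornuéjols, Fisher and Nemhauser [8] used it to measure the quality of facility location algorithms. Nemhauser, Wolsey and Fisher [18] used it for submodular functions $h$ whose marginal values are at least $-\theta$; in the absence of a cardinality constraint, their measure is the approximation ratio for $h(S)-h(\emptyset)+\theta m$. The benefit is also the welfare of two players, one submodular and one additive. Up to a constant, it is the profit $f(S)-w(S)$ studied in regularized submodular maximization [3, 10, 13, 16, 19, 20].

To compare guarantees, define the *profile* of a solution $O$ as
$$(V,C,D)=\big(f(O),\ w(O),\ w(N\setminus O)\big),$$
so that $g(O)=V+D$. Call $O$ *proper* if $V\ge C>0$ and $D>0$. Every optimal solution other than $\emptyset$ and $N$ is proper, because $g(O)\ge g(\emptyset)$.

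Jin et al. [16] showed that the greedy algorithm obtains $V+D-C\ln(V/C)$. This is optimal among bounds on the profit that do not depend on $D$ (see [3]). The double greedy algorithm of Buchbinder et al. [4] has ratio $3/4$, and its weighted analysis [5, 19] yields $V+D^2/(V-C+D)$. At the profile $(20,6,15)$, both bounds are below $0.794\,(V+D)$.

We prove that the best possible guarantee is $V+\gamma D$, where
$$
\gamma=\begin{cases}\gamma_1=(C/V)^{C/D}&\text{if } C\le D,\\[2pt] \gamma_2=D/(V-C+D)&\text{if } C\ge D.\end{cases}\tag{1}
$$
A combinatorial randomized algorithm with $O(m^2)$ queries attains it in expectation against all proper solutions at once (Theorem 10). For every proper profile with $C/D$ rational, beating it by a constant requires exponentially many queries (Theorem 13). The optimal approximation ratio is therefore
$$
\rho=\min_{z>0}\frac{ez+e^{-z}}{ez+1}=0.8263\ldots\tag{2}
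$$

The hard instances use general submodular functions, and we do not improve the ratio $75/86$ for unweighted coverage. For explicitly given weighted coverage, the LP rounding algorithm of Ageev and Sviridenko [1] has ratio $2(\sqrt2-1)=0.8284\ldots$ Our result shows that this ratio cannot be extended to submodular functions given by an oracle.

The same instances settle a related question. Suppose we must maximize $f$ over sets of at most $pm$ items. The ratio $1-(1-p)^{1/p}$ is achievable up to an arbitrarily small loss [11, 12], and Filmus, Schwartz and Smal [12] proved it optimal when $1/p$ is an integer. We show that it is optimal for every rational $p\le1/2$, and we find the optimal ratio for rational $p>1/2$ (Theorem 15).

**The techniques used.** Random multiplicative perturbations are familiar from online matching [2]. From there we also take the idea of fixing all random numbers but one and comparing with a run in which one item is absent [9]. The saving they produce here is a discrete counterpart of the one behind the measured continuous greedy algorithm [11]. The hard instances follow the hidden-set method of [17, 21], with an explicit function that works for non-integer exponents.

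**The algorithms.** The *perturbed greedy* algorithm $\mathcal A_{pg}$ gives each item a uniform random multiplier and orders the items greedily by perturbed marginal value per unit of weight. It returns the best prefix. It has no parameters, and it alone achieves $\rho$ and the first case of (1). Algorithm $\mathcal A_{pd}$ also runs the double greedy algorithm and keeps the better solution.

**The analysis technique.** We stop $\mathcal A_{pg}$ at a threshold and prove two estimates. In expectation, a rejected item has no more marginal value than the ordinary greedy algorithm would allow. An accepted item, however, clears the threshold with a surplus. Averaging over thresholds combines the two into a bound with one free parameter.

**Outline.** Section 2 analyzes $\mathcal A_{pg}$ and gives two applications. Section 3 adds the double greedy phase. Section 4 proves the matching upper bound, Section 5 treats cardinality constraints, and Section 6 lists open problems.

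## 2 The perturbed greedy algorithm

Write $f(u\mid S)=f(S\cup\{u\})-f(S)$. Ties are broken by a fixed order on the items.

> **Algorithm $\mathcal A_{pg}$**
>
> **Perturbation:** Draw independent numbers $r_u$, $u\in N$, uniformly from $(0,1]$.
>
> **Greedy phase:** Start with $S=\emptyset$. Until $S=N$, add the item $u\notin S$ with the largest *score* $r_u f(u\mid S)/w_u$.
>
> **Output:** Return the set of largest benefit among the $m+1$ sets encountered.

### 2.1 The parameterized lemma

Let $\Delta_u$ be the marginal value of $u$ when it is added, and let $\sigma_u=r_u\Delta_u/w_u$ be its score at that moment. By submodularity, the scores of successive choices are nonincreasing. Hence, for every $\theta>0$, the set
$$S_\theta=\{u:\sigma_u>\theta\}$$
is one of the sets encountered.

**Lemma 1** *Fix $\theta>0$, an item $u$, and all multipliers other than $r_u$. The values of $r_u$ for which $u\in S_\theta$ form a possibly empty interval with right endpoint $1$. For all other values of $r_u$, the set $S_\theta$ is the same.*

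**Proof.** Consider the run on $N\setminus\{u\}$. The actual run agrees with it until $u$ is chosen. If $r_u$ increases, then $u$ is chosen at the same step or earlier, so $\Delta_u$ does not decrease. Thus $\sigma_u$ is nondecreasing in $r_u$, which gives the first claim.

Suppose $\sigma_u\le\theta$. When $u$ is chosen, all remaining scores are at most $\theta$, and they stay so in both runs. Hence $S_\theta$ equals the corresponding set of the run without $u$. ■

**Lemma 2** *For every $\theta>0$ and $O\subseteq N$, we have $\mathbb E[f(S_\theta)]\ge f(O)-\theta\,w(O)$.*

**Proof.** Fix $u$ and the other multipliers. If $u\in S_\theta$, then $f(u\mid S_\theta)=0$. Otherwise, by Lemma 1, $f(u\mid S_\theta)$ equals a number $b\ge0$ that does not depend on $r_u$. In that case $r_ub/w_u\le\theta$, because the item added right after $S_\theta$ has the largest score, and this score is at most $\theta$. If $b>0$, this event has probability at most $\theta w_u/b$. Therefore
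$$\mathbb E[f(u\mid S_\theta)]\le\theta w_u.$$
Monotonicity and submodularity give $f(O)\le f(S_\theta)+\sum_{u\in O}f(u\mid S_\theta)$. Taking expectations proves the claim. ■

**Lemma 3** *For every $\lambda\in(0,1]$,*
$$\mathbb E\Big[\sum_{u\in S_\lambda}w_u\Big(\frac{\lambda}{r_u}-1\Big)\Big]\ \ge\ \big(\lambda(1-\ln\lambda)-1\big)\,w(N).$$

**Proof.** Fix $u$ and the other multipliers. By Lemma 1, the expected contribution of $u$ is $w_u\int_\tau^1(\lambda/r-1)\,dr$ for some $\tau\in[0,1]$. The integrand is positive for $r<\lambda$ and negative for $r>\lambda$. The integral is thus smallest at $\tau=\lambda$, where it equals $\lambda(1-\ln\lambda)-1$. Summing over $u$ finishes the proof. ■

We now combine the two estimates.

**Lemma 4** *Let $O$ be a proper solution with profile $(V,C,D)$. For every $\lambda\in(0,1]$,*
$$\mathbb E[g(S_\lambda)]\ \ge\ V+\lambda(1-\ln\lambda)D-\lambda C\ln(V/C).$$

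**Proof.** Put $\Theta=V/C$, so that $\Theta\ge1\ge\lambda$. Since $f(S_\theta)=f(\emptyset)+\sum_{u:\sigma_u>\theta}\Delta_u$, every run satisfies
$$
\begin{aligned}
\int_\lambda^\Theta f(S_\theta)\frac{\lambda\,d\theta}{\theta^2}
&=\Big(1-\frac\lambda\Theta\Big)f(\emptyset)+\sum_{u\in S_\lambda}\Delta_u\Big(1-\frac{\lambda}{\min\{\sigma_u,\Theta\}}\Big)\\
&\le f(\emptyset)+\sum_{u\in S_\lambda}\Delta_u\Big(1-\frac\lambda{\sigma_u}\Big)
\;=\;f(S_\lambda)-\sum_{u\in S_\lambda}\frac{\lambda w_u}{r_u}.
\end{aligned}
$$
As $g(S_\lambda)=f(S_\lambda)-w(S_\lambda)+w(N)$, it follows that
$$
g(S_\lambda)\ \ge\ \int_\lambda^\Theta f(S_\theta)\frac{\lambda\,d\theta}{\theta^2}+\sum_{u\in S_\lambda}w_u\Big(\frac\lambda{r_u}-1\Big)+w(N).\tag{3}
$$
By Lemma 2, the expectation of the integral is at least
$$\int_\lambda^\Theta(V-\theta C)\frac{\lambda\,d\theta}{\theta^2}=V-\lambda(1-\ln\lambda)C-\lambda C\ln(V/C).$$
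By Lemma 3, the last two terms of (3) have total expectation at least $\lambda(1-\ln\lambda)(C+D)$. The sum of these bounds is the claimed one. ■

Before stating the theorem, we evaluate (2). The expression there equals $1-(1-e^{-z})/(1+ez)$. Its derivative has the sign of $e^{z+1}-ez-e-1$, which is increasing for $z>0$, negative at $0$, and positive at $1$. The minimum is therefore attained at the unique positive root $z^*=0.7507\ldots$, and $\rho=1-e^{-z^*-1}$.

**Theorem 5** *Algorithm $\mathcal A_{pg}$ makes $O(m^2)$ value queries. For every proper solution with profile $(V,C,D)$, its expected benefit is at least $V+\gamma_1D$, where $\gamma_1=(C/V)^{C/D}$. Its expected approximation ratio is at least $\rho$.*

**Proof.** Each of the $m$ steps makes at most $m$ queries. The output is at least as good as every $S_\lambda$. Apply Lemma 4 with $\lambda=\gamma_1$. Then $-D\ln\lambda=C\ln(V/C)$, and the bound becomes $V+\gamma_1D$.

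For the ratio, let $O$ be optimal. If $O$ is $\emptyset$ or $N$, the algorithm encounters it. Otherwise $O$ is proper. Put $z=V/(eD)$. Since $C\ln(V/C)\le V/e$, we have $\gamma_1\ge e^{-z}$. Hence
$$\frac{V+\gamma_1D}{V+D}\ \ge\ \frac{ez+e^{-z}}{ez+1}\ \ge\ \rho.\qquad■$$

The inequality $1-e^{-x}\le x$ gives $(1-\gamma_1)D\le C\ln(V/C)$. So the guarantee of Theorem 5 is never weaker than the one in [16].

### 2.2 Two applications

In donation center location [15], each agent has a ranked list of centers and each center has a capacity. We choose which centers to open. Each agent goes to the first open center on her list, and each center accepts visitors up to its capacity. The goal is to maximize the number of accepted agents. The connection with frugal coverage in [15] concerns lists of length two and unit capacities. The submodular version removes the restriction on capacities.

**Corollary 6** *Donation center location with lists of length at most two and arbitrary positive capacities has a randomized polynomial-time algorithm with expected ratio $\rho$.*

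**Proof.** Let $c_l$ be the capacity of center $l$. Let $n_l$ be the number of agents who rank $l$ first, and $n_{l'l}$ the number whose list is $(l',l)$. Put $N=\{l:n_l\ge c_l\}$.

Opening a center $l\notin N$ gains at least $n_l$ agents at $l$ and loses at most $n_l$ elsewhere. We may therefore open all such centers. If $S\subseteq N$ is the set of closed centers, the number of accepted agents is
$$\sum_{l\notin N}\min\Big\{c_l,\ n_l+\sum_{l'\in S}n_{l'l}\Big\}+\sum_{l\in N\setminus S}c_l.$$
The first sum is a nonnegative monotone submodular function of $S$, so Theorem 5 applies. ■

The second application is to unweighted submodular cover [22], which includes set cover. It refines the classical bound $C+C\ln(V/C)$ by taking the number of items into account.

**Corollary 7** *Let $f$ be monotone, submodular and integer-valued, with $f(\emptyset)=0$ and $V=f(N)>0$. Suppose that the smallest set of value $V$ has size $C<m$, and put $D=m-C$. With $O(m^2)$ queries one can find a set of value $V$ and expected size at most $C+D\big(1-(C/V)^{C/D}\big)$.*

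**Proof.** Use unit weights. Every item of a smallest set of value $V$ contributes at least one unit, so $V\ge C$ and this set is proper. Let $S$ be the output of $\mathcal A_{pg}$. Adding items of positive marginal value reaches value $V$ in at most $V-f(S)$ steps. The final size is at most $|S|+V-f(S)=m+V-g(S)$. Theorem 5 bounds its expectation by $m-\gamma_1D$. ■

## 3 Adding a double greedy phase

Put $h=(V-C)/C$. Then $1/\gamma_1=(1+h)^{C/D}$ and $1/\gamma_2=1+hC/D$. By Bernoulli's inequality, the number $\gamma$ in (1) is $\max\{\gamma_1,\gamma_2\}$. It remains to achieve $\gamma_2$, which matters when the reference solution uses more than half of the total weight.

For real numbers $a\ge d$, define
$$
v(a,d)=\begin{cases}1&\text{if } d\ge0,\\ a/(a-d)&\text{if } d<0<a,\\ 0&\text{otherwise.}\end{cases}
$$
The double greedy algorithm [4] starts with $X=\emptyset$ and $Y=N$ and examines each item $u$ once. It computes
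$$a=g(X\cup\{u\})-g(X),\qquad d=g(Y)-g(Y\setminus\{u\}).$$
Submodularity of $g$ gives $a\ge d$. With probability $v(a,d)$ the algorithm adds $u$ to $X$, and otherwise it removes $u$ from $Y$. At the end $X=Y$. Algorithm $\mathcal A_{pd}$ returns the better of this set and the output of $\mathcal A_{pg}$.

The next two lemmas are the known weighted analysis of this procedure [5, 19]. We include the proofs because Section 5 reuses the argument.

**Lemma 8** *Let $s,t\ge0$, $d\le b\le a$, $o\in\{0,1\}$, and $v=v(a,d)$. Then*
$$s^2va-t^2(1-v)d+2st(v-o)b\ \ge\ 0.$$

**Proof.** If $d\ge0$, then $v=1$ and every term is nonnegative. If $d<0$ and $a\le0$, then $v=0$ and again every term is nonnegative. If $d<0<a$, then $(v-o)b\ge ad/(a-d)$ for both values of $o$. The expression is then at least $(sa+td)^2/(a-d)$. ■

**Lemma 9** *Let $O\subseteq N$, and let $s,t\ge0$ with $s+t=1$. The final set $X$ satisfies*
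$$\mathbb E[g(X)]\ \ge\ s^2g(\emptyset)+t^2g(N)+2st\,g(O).$$

**Proof.** During the run, let $Z=(O\cup X)\cap Y$ and $\Phi=s^2g(X)+t^2g(Y)+2st\,g(Z)$. When $u$ is examined, put $b=g(Z\cup\{u\})-g(Z\setminus\{u\})$, and let $o$ indicate whether $u\in O$. Submodularity gives $d\le b\le a$. The conditional expected change of $\Phi$ is the expression in Lemma 8, so it is nonnegative. Initially $\Phi$ equals the claimed bound, and finally it equals $g(X)$. ■

**Theorem 10** *Algorithm $\mathcal A_{pd}$ makes $O(m^2)$ value queries. For every proper solution with profile $(V,C,D)$, its expected benefit is at least $V+\gamma D$.*

**Proof.** We have $g(\emptyset)\ge C+D$, $g(N)\ge V$ and $g(O)=V+D$. Lemma 9 gives
$$\mathbb E[g(X)]\ \ge\ V+2sD-s^2(V-C+D)\qquad\text{for all } s\in[0,1].$$
At $s=\gamma_2$ this equals $V+\gamma_2D$. Theorem 5 supplies the bound $V+\gamma_1D$. ■

## 4 The upper bound

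We show that no algorithm with subexponentially many queries improves on Theorem 10. The main case is $C\le D$. There we hide a random set $O$ in a function that, on almost every query, depends only on the size of the queried set.

### 4.1 The hard function

Fix $p\in(0,1/2]$ and $\delta\in(0,1/4)$. Put $\ell=1/p\ge2$, $q=1-\delta$ and $K=1-p\delta$. The exponent $\ell$ need not be an integer. For $A,B\in[\delta,1]$, define
$$
L(A,B)=\begin{cases}\big(pA+(1-p)B\big)^\ell&\text{if } A\ge qB,\\[2pt] K^{\ell-1}\big(A+(1-p)\delta B\big)B^{\ell-1}&\text{if } A<qB.\end{cases}
$$

**Lemma 11** *The function $L$ is continuously differentiable. Both partial derivatives are nonnegative, and both are nondecreasing in each variable. Moreover, $L(1,1)=1$ and $L(\delta,1)\le2\delta$.*

**Proof.** In the first region,
$$\partial_AL=\big(pA+(1-p)B\big)^{\ell-1},\qquad \partial_BL=(\ell-1)\big(pA+(1-p)B\big)^{\ell-1}.$$
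In the second region, using $\ell(1-p)=\ell-1$,
$$\partial_AL=(KB)^{\ell-1},\qquad \partial_BL=(\ell-1)K^{\ell-1}(A+\delta B)B^{\ell-2}.$$
On the line $A=qB$, both pieces have value $(KB)^\ell$ and gradient $(KB)^{\ell-1}\cdot(1,\ell-1)$.

The four derivative formulas are nonnegative and nondecreasing in $A$ and in $B$. For the last one, this uses $\ell\ge2$. By continuity, these properties hold on the whole square. Finally, $L(1,1)=1$ by the first formula, and $L(\delta,1)=K^{\ell-1}(2-p)\delta\le2\delta$ by the second. ■

Let $pm$ be an integer. Given $V>0$, put $V'=V/(1-L(\delta,1))$, so that $V\le V'\le V/(1-2\delta)$. For a set $O$ of $pm$ items, define
$$
f_O(S)=V'\big(1-L(A_S,B_S)\big),\qquad A_S=1-q\,\frac{|S\cap O|}{pm},\qquad B_S=1-q\,\frac{|S\setminus O|}{(1-p)m}.
$$
Define also $f_0(S)=V'\big(1-(1-q|S|/m)^\ell\big)$, which does not depend on $O$.

**Lemma 12** *The function $f_O$ is monotone and submodular, with $f_O(\emptyset)=0$ and $f_O(O)=V$. If $O$ is a uniformly random set of $pm$ items, then every fixed $S$ satisfies*
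$$\Pr[f_O(S)\ne f_0(S)]\le\exp(-pm\delta^4/2).$$

**Proof.** The two values follow from the definitions. For $u\in O\setminus S$,
$$f_O(u\mid S)=V'\int_0^{q/(pm)}\partial_AL(A_S-\xi,\,B_S)\,d\xi.$$
By Lemma 11, this is nonnegative and does not increase when $S$ grows. The same argument with $\partial_BL$ applies to items outside $O$. Hence $f_O$ is monotone and submodular.

Put $x=|S|/m$ and $x_O=|S\cap O|/(pm)$. Then
$$pA_S+(1-p)B_S=1-qx,\qquad B_S-A_S=\frac{q\,(x_O-x)}{1-p}.$$
By the first identity, $f_O(S)=f_0(S)$ whenever $A_S\ge qB_S$. Otherwise $B_S-A_S>\delta B_S\ge\delta^2$, and the second identity gives $x_O-x>\delta^2/2$. Hoeffding's inequality for sampling without replacement [14] bounds the probability of this event by $\exp(-2pm(\delta^2/2)^2)$. ■

### 4.2 The bound for all algorithms

**Theorem 13** *Let $V\ge C>0$ and $D>0$, with $C/D$ rational, and let $\epsilon>0$. There is $\kappa>0$ such that the following holds for infinitely many $m$. For every randomized algorithm making at most $e^{\kappa m}$ value queries, there is an instance with $m$ items of equal weight and a solution of profile $(V,C,D)$, on which the algorithm has expected benefit at most $V+\gamma D+\epsilon$.*

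**Proof.** Suppose first that $C\le D$. Take $p=C/(C+D)$, and give each item weight $(C+D)/m$. Choose $\delta$ so that $V'\le V+\epsilon/2$. Use the function $f_O$ for a uniformly random set $O$ of $pm$ items. This set has profile $(V,C,D)$.

Fix the random choices of the algorithm and answer its queries according to $f_0$. This determines at most $e^{\kappa m}$ queries and an output $S$, all independent of $O$. Take $\kappa=p\delta^4/4$. By Lemma 12 and a union bound, $f_O$ agrees with $f_0$ on all these sets with probability $1-o(1)$. In that event the algorithm also outputs $S$ on the instance $f_O$.

Put $y=1-|S|/m$. Since $C+D=\ell C$, the benefit in that event is
$$f_0(S)+\ell Cy\ \le\ V'(1-y^\ell)+\ell Cy\ \le\ \frac\epsilon2+V-Vy^\ell+\ell Cy.$$
The right side is concave in $y$ and is largest when $y^{\ell-1}=C/V$. As $\ell-1=D/C$, this means $y=\gamma_1$. The maximum is
$$\frac\epsilon2+V+(\ell-1)C\gamma_1=\frac\epsilon2+V+\gamma_1D.$$
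In the remaining event the benefit is at most $V'+C+D$. For large $m$, the expected benefit over $O$ and the algorithm's random choices is thus at most $V+\gamma_1D+\epsilon$. Hence the same bound holds for some fixed $O$.

Now suppose that $C>D$. Start from the instances just constructed for the profile $(V-C+D,\,D,\,D)$. Add items of the same weight, with total weight $C-D$. This is possible for infinitely many sizes because $C/D$ is rational. Let each new item contribute its weight additively to $f$, and put all new items in $O$. Then $O$ has profile $(V,C,D)$.

The new items add exactly $C-D$ to the benefit of every solution. A query to the new instance can be answered with one query to the old one, and the number of items has grown by a constant factor. After decreasing $\kappa$, the first case bounds the expected benefit by
$$(V-C+D)+\frac{D^2}{V-C+D}+\epsilon+(C-D)=V+\gamma_2D+\epsilon.\qquad■$$

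**Corollary 14** *For every $\epsilon>0$, achieving expected ratio $\rho+\epsilon$ for frugal submodular coverage requires exponentially many value queries, even when all weights are one.*

**Proof.** Apply Theorem 13 to the profile $(ez,z,1)$, where $z<1$ is a rational number close to $z^*$. Here $\gamma=e^{-z}$, and the optimum is at least $ez+1$. The resulting bound on the ratio is arbitrarily close to $\rho$. Scaling $f$ and $w$ by a common factor makes the weights one. ■

## 5 Cardinality constraints

Fix a rational $p\in(0,1)$. We consider maximizing a nonnegative monotone submodular function over sets of at most $k=pm$ items. Define
$$
s=\frac{\sqrt{1-p}}{\sqrt p+\sqrt{1-p}},\qquad t=1-s,\qquad
\psi(p)=\begin{cases}1-(1-p)^{1/p}&\text{if } p\le1/2,\\ 1-s^2&\text{if } p\ge1/2.\end{cases}
$$
For $p\le1/2$ we use the known fact that, for every $\epsilon>0$, a randomized polynomial-time algorithm achieves $1-(1-p)^{1/p}-\epsilon$ [11, 12]. For $p>1/2$ we use the continuous double greedy method of [5], keeping the term $f(N)$ in its analysis. The matching upper bounds come from Theorem 13.

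**Theorem 15** *For every fixed rational $p\in(0,1)$ and $\epsilon>0$, the problem above has a randomized polynomial-time algorithm with expected ratio $\psi(p)-\epsilon$. Expected ratio $\psi(p)+\epsilon$ requires exponentially many value queries.*

**Proof.** *The algorithm for $p>1/2$.* Let $O$ be an optimal set with $|O|=k$. Put $\Delta=\max_uf(u\mid\emptyset)\le f(O)$; we may assume $\Delta>0$. Let $F(x)$ be the expected value of $f$ on a random set containing each item $u$ independently with probability $x_u$. The first partial derivatives of $F$ lie in $[0,\Delta]$, and the second partial derivatives lie in $[-\Delta,0]$.

Let $M=\lceil 8m^2/\epsilon\rceil$. Start with $x=\mathbf 0$ and $y=\mathbf 1$, and repeat the following steps $M$ times.

1. Estimate each $\partial_uF(x)$ and $\partial_uF(y)$ to within $\Delta/M$ by sampling. Add $2\Delta/M$ to the first estimate to get $a_u$. Subtract $2\Delta/M$ from the second to get $d_u$.
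2. Find $\mu$ such that the numbers $v_u=v(a_u-\mu,\,d_u-\mu)$ have sum $k$.
3. Increase each $x_u$ by $v_u/M$, and decrease each $y_u$ by $(1-v_u)/M$.

With polynomially many samples, all estimates are accurate with probability at least $1-\epsilon/2$. If some $a_u\le d_u$, return the empty set.

Assume from now on that the estimates are accurate. Then $a_u>d_u$, so each $v_u$ is a continuous piecewise linear function of $\mu$ that decreases from $1$ to $0$. Step 2 can therefore be carried out exactly.

After $i$ rounds, $y=x+(1-i/M)\mathbf 1$. Put $z=x+(1-i/M)\mathbf 1_O$ and
$$\Phi=s^2F(x)+t^2F(y)+2st\,F(z).$$
Let $b_u=\partial_uF(z)$, and let $o_u$ indicate whether $u\in O$. Since $x\le z\le y$, we have $d_u\le b_u\le a_u$. Apply Lemma 8 to $a_u-\mu$, $b_u-\mu$ and $d_u-\mu$, and sum over $u$. The terms containing $\mu$ cancel, because $\sum_uv_u=\sum_uo_u=k$ and $s^2k=t^2(m-k)$. Thus
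$$\sum_u\big(s^2v_ua_u-t^2(1-v_u)d_u+2st(v_u-o_u)b_u\big)\ \ge\ 0.$$
Divided by $M$, this sum is the first-order change of $\Phi$ in the round, up to an estimation error of at most $3m\Delta/M^2$. The second-order error is at most $m^2\Delta/M^2$. Over all rounds, $\Phi$ therefore drops by at most $4m^2\Delta/M\le\epsilon f(O)/2$.

Initially $\Phi\ge t^2f(N)+2st\,f(O)\ge(1-s^2)f(O)$. At the end $x=y=z$, so $\Phi=F(x)$, and $\sum_ux_u=k$. Randomized pipage rounding [6] turns such a vector into a set of $k$ items with expected value at least $F(x)$. Allowing for inaccurate estimates, the expected ratio is at least $1-s^2-\epsilon$.

*The upper bound.* Apply Theorem 13 with $C=p$ and $D=1-p$. The hidden set has $k$ items and value $V$. Every set $S$ of at most $k$ items satisfies $f(S)\le g(S)-D$. Up to an arbitrarily small error, the ratio is therefore at most $1-(1-\gamma)D/V$.

For $p\le1/2$, take $V=p(1-p)^{-(1-p)/p}$. Then $\gamma=1-p$ and $(1-\gamma)D/V=(1-p)^{1/p}$.

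For $p\ge1/2$, take $V=p+\sqrt{p(1-p)}$. Then $\gamma=s$ and $(1-\gamma)D/V=s^2$. ■

## 6 Open problems

Formula (1) describes the power of value queries for frugal submodular coverage. In the worst instances, marginal values vary in small steps around the weight of an item. The construction therefore says nothing about integer-valued functions with unit weights, the direct generalization of the setting in [7]. What is the optimal value-query ratio in that case?

Two algorithmic questions also remain. Is there a deterministic algorithm, as simple as $\mathcal A_{pg}$, with ratio $\rho$? Can a perturbed greedy rule achieve $\psi(p)$ under a cardinality constraint, without a continuous relaxation?
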